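\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{\roman*)}}

\newcommand*\D{\mathop{}\!\mathrm{d}}
\newcommand*\E{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opA}{\mathbf{A}}
\newcommand{\opC}{\mathbf{C}}
\newcommand{\opI}{\mathbf{I}}
\newcommand{\opP}{\mathbf{P}}
\newcommand{\opQ}{\mathbf{Q}}
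\newcommand{\df}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title[Cone valued MCARMA processes]{Cone valued MCARMA processes without
  Bernstein's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In this article we give an elementary proof of the cone-invariance theorem
  of Benth and Karbach for causal multivariate continuous-time autoregressive
  moving-average (MCARMA) processes: Such a process takes values in a convex
  cone, for every cone-increasing L\'evy driver with finite log-moment, if and
  only if its transfer function is completely monotone. We also recover their
  factorization criterion. In place of the vector-valued Bernstein theorem we
  use only Euler's limit formula for the matrix exponential. For closed cones
  the proof takes about a page, and an appendix treats cones that are not
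  closed. For non-stable output processes on closed cones, we give a short
  proof of the sufficient condition of Benth and Karbach and an example
  showing that it is not necessary.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A causal multivariate continuous-time autoregressive moving-average (MCARMA)
process, see~\cite{MS07}, is the stationary output of a stable linear system
fed by a L\'evy process $L$. It is specified by two operator polynomials
$\opP$ and $\opQ$ and has the form
\begin{align*}
  X_{t}=\int_{-\infty}^{t}g(t-s)\D L_{s},\quad t\in\R,
\end{align*}
where the Laplace transform of the kernel $g$ is the \emph{transfer function}
$H=\opQ\opP^{-1}$.

When $X$ models a variance or a covariance matrix, it has to stay in a cone,
and one would like to read this off from $\opP$ and $\opQ$. In the univariate
case Tsai and Chan~\cite{TC05} showed that $g$ is non-negative precisely when
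$H$ is completely monotone. Nielsen and Rohde~\cite{NR20} obtained an
analogous criterion for stochastic delay equations, and in control theory the
same condition describes externally positive systems, see
e.g.~\cite{TDJ23}. Benth and Karbach~\cite[Theorem 3.6]{BK22} extended the
criterion to matrix-valued processes and general convex cones. They also
deduced a sufficient condition in terms of a factorization of $\opP$. The
purpose of the present article is to give a simpler proof of their theorem.

All proofs of this criterion known to us pass through Bernstein's theorem on
completely monotone functions. The proof in~\cite{BK22} uses the vector-valued
version of Arendt~\cite[Theorem 5.5]{Are84}. By testing against the dual cone
one can reduce this to the scalar version, but one still has to construct a
representing measure and to identify it with $g(t)\D t$ by the uniqueness
theorem for Laplace transforms.

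Neither step is needed. In state space form we have $g(t)=\cC\E^{t\cA}\cB$ and
$H(\lambda)=\cC(\lambda\opI-\cA)^{-1}\cB$. Complete monotonicity of $H$ thus
says that the operators $\cC(\lambda\opI-\cA)^{-k}\cB$, $k\in\N$, preserve the
cone. If the cone is closed, then so does
\begin{align*}
  g(t)=\lim_{k\to\infty}\cC\big(\opI-\tfrac{t}{k}\cA\big)^{-k}\cB .
\end{align*}
The opposite implication is a differentiation under the integral sign. Applied
with $\cB=\cC=\opI$ it yields the factorization criterion as well, so that we
can also dispense with the result on inverses of quasi-positive operators
quoted in~\cite[Lemma 3.3]{BK22}.

These tools are classical. The same two steps are the standard way to show
that a semigroup is positive if and only if its resolvent is,
see~\cite[Corollary III.5.5 and Theorem VI.1.8]{EN00}, and the limit above is
an elementary instance of the Post--Widder inversion
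formula~\cite[Chapter VII]{Wid41}. Our contribution is to note that this
argument settles the MCARMA criterion, although $\E^{t\cA}$ itself is not
assumed to preserve any cone. We also prove that cone-invariance of the
process forces positivity of the kernel, a step which is left implicit
in~\cite{BK22}. For it we adapt the idea behind the scalar
result~\cite[Theorem 2.5]{NR20}.

Two points in the formulation deserve comment. First, the necessity of
complete monotonicity cannot hold for an arbitrary fixed driver, as $L=0$
shows. We prove it when cone-invariance is required for all increasing
drivers and, for closed cones, already for any single such driver whose jumps
generate the cone. Second, closedness is not among the axioms for cones
in~\cite{BK22}, but the proof given there needs it, see
Example~\ref{ex:not-closed}. We therefore treat closed cones in the main text,
and show separately that the theorem is true without closedness.

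\subsection{Layout of the article}
Section~\ref{sec:model} contains the model and its transfer function. In
Section~\ref{sec:cones} we prove the main result, Theorem~\ref{thm:main}, for
closed cones, and then discuss its non-stable
counterpart~\cite[Theorem 3.14]{BK22}. Appendix~\ref{sec:app} is only needed
for cones that are not closed. No result of~\cite{BK22} is used in our proofs.

\subsection{Notation}
Throughout, $V$ is a finite-dimensional real vector space with inner product
$\ip{\cdot}{\cdot}$. In~\cite{BK22} it is the space of real
$n\times m$-matrices. We write $\cL(V,W)$ for the linear operators from $V$ to
$W$, $\cL(V)\df\cL(V,V)$, $\opI$ for any identity operator, and $\tau(\cA)$
for the largest real part of an eigenvalue of $\cA$. L\'evy processes are
two-sided and $V$-valued, and $\nu_{L}$ is the L\'evy measure of $L$. We say
that $L$ has \emph{finite log-moment} if
$\mathbb{E}[\log(1+\|L_{1}\|)]<\infty$. The integral of a continuous function
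against $L$ over a bounded interval is the limit in probability of its Riemann
sums. Over a half-line it is the limit in probability of such integrals.

\section{The state space model and its transfer function}\label{sec:model}

Fix integers $0\leq q<p$ and operators
$\opA_{1},\ldots,\opA_{p},\opC_{0},\ldots,\opC_{q}\in\cL(V)$, and set
\begin{align*}
  \opP(\lambda)\df\lambda^{p}\opI-\sum_{i=1}^{p}\lambda^{p-i}\opA_{i},\qquad
  \opQ(\lambda)\df\sum_{j=0}^{q}\lambda^{j}\opC_{j}.
\end{align*}
The transition, input and output operators act on
$z=(z_{1},\ldots,z_{p})\in V^{p}$ and $x\in V$ by
\begin{gather*}
  \cA_{p}z\df\Big(z_{2},\ldots,z_{p},\sum_{i=1}^{p}\opA_{p+1-i}z_{i}\Big),\\
  E_{p}x\df(0,\ldots,0,x),\qquad
  \cC_{q}z\df\sum_{j=0}^{q}\opC_{j}z_{j+1}.
\end{gather*}

\begin{definition}
  Let $\tau(\cA_{p})<0$ and let $L$ be a L\'evy process with finite
  log-moment. The \emph{causal MCARMA process} of order $(p,q)$ driven by $L$
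  is the stationary process
  \begin{align}\label{eq:X}
    X_{t}\df\int_{-\infty}^{t}g(t-s)\D L_{s},\quad t\in\R,\qquad
    \text{where } g(t)\df\cC_{q}\E^{t\cA_{p}}E_{p}.
  \end{align}
\end{definition}

The two assumptions ensure that the integral converges, see~\cite{SY84}. The
only algebraic fact that we need is the following identity, which is standard
in linear systems theory, cf.~\cite[Chapter 6]{Kai80}.

\begin{lemma}\label{lem:transfer}
  For real $\lambda>\tau(\cA_{p})$ the operator $\opP(\lambda)$ is invertible
  and
  \begin{align*}
    H(\lambda)\df\opQ(\lambda)\opP(\lambda)^{-1}
    =\cC_{q}(\lambda\opI-\cA_{p})^{-1}E_{p}.
  \end{align*}
\end{lemma}
\begin{proof}
  The injective map $Ux\df(x,\lambda x,\ldots,\lambda^{p-1}x)$ satisfies
  $(\lambda\opI-\cA_{p})U=E_{p}\opP(\lambda)$. Hence $\opP(\lambda)$ is
  injective, thus invertible, and
  $U\opP(\lambda)^{-1}=(\lambda\opI-\cA_{p})^{-1}E_{p}$. Now apply $\cC_{q}$
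  and use $\cC_{q}U=\opQ(\lambda)$.
\end{proof}

\section{Cone-invariance of MCARMA processes}\label{sec:cones}

We fix the notions of positivity in Section~\ref{sec:notions}, treat causal
processes in Section~\ref{sec:causal} and turn to non-stable output processes
in Section~\ref{sec:non-stable}.

\subsection{Cones, positive operators and admissible drivers}
\label{sec:notions}
A \emph{cone} is a non-empty set $\cK\subseteq V$ with $\cK+\cK\subseteq\cK$
and $c\cK\subseteq\cK$ for all $c\geq0$. It need not be pointed or have
interior points. The set
\begin{align*}
  \pi(\cK)\df\{\opA\in\cL(V)\colon\opA(\cK)\subseteq\cK\}
\end{align*}
is a cone that is stable under composition, and it is closed if $\cK$ is. An
operator $\opA$ is \emph{quasi-positive} if $\E^{t\opA}\in\pi(\cK)$ for all
$t\geq0$.

A process $X$ is \emph{$\cK$-valued} if $X_{t}\in\cK$ almost surely for every
$t$. (For closed $\cK$, almost every path of a right-continuous version then
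stays in $\cK$.) A L\'evy process $L$ is \emph{$\cK$-increasing} if
$L_{t}-L_{s}\in\cK$ almost surely whenever $s<t$. If it also has finite
log-moment, we call it an \emph{admissible driver}.

\begin{definition}
  A smooth function $F\colon(0,\infty)\to\cL(V)$ is \emph{completely monotone}
  (with respect to $\pi(\cK)$) if $(-1)^{k}F^{(k)}(\lambda)\in\pi(\cK)$ for
  all $\lambda>0$ and all integers $k\geq0$.
\end{definition}

\subsection{Causal MCARMA processes}\label{sec:causal}
The first lemma links the kernel to the transfer function and takes the place
of Bernstein's theorem.

\begin{lemma}\label{lem:euler}
  Let $\cK$ be a closed cone, $W$ a finite-dimensional real vector space,
  $\cA\in\cL(W)$ with $\tau(\cA)<0$, $\cB\in\cL(V,W)$ and $\cC\in\cL(W,V)$.
  Then $\cC\E^{t\cA}\cB\in\pi(\cK)$ for all $t\geq0$ if and only if
  $F(\lambda)\df\cC(\lambda\opI-\cA)^{-1}\cB$ is completely monotone.
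\end{lemma}
\begin{proof}
  Differentiating
  $(\lambda\opI-\cA)^{-1}=\int_{0}^{\infty}\E^{-\lambda t}\E^{t\cA}\D t$
  gives, for $\lambda>0$ and $k\geq0$,
  \begin{align}\label{eq:derivatives}
    (-1)^{k}F^{(k)}(\lambda)=k!\,\cC(\lambda\opI-\cA)^{-k-1}\cB
    =\int_{0}^{\infty}t^{k}\E^{-\lambda t}\,\cC\E^{t\cA}\cB\D t.
  \end{align}
  The integral shows the ``only if'' part. Conversely, let $t>0$. We have
  $(\opI-\frac{t}{k}\cA)^{k}\to\E^{-t\cA}$, because the coefficients
  $\binom{k}{j}k^{-j}$ of the binomial expansion are bounded by $1/j!$ and
  converge to it. Taking inverses, we get
  \begin{align}\label{eq:euler}
    \cC\E^{t\cA}\cB=\lim_{k\to\infty}\big(\tfrac{k}{t}\big)^{k}\,
    \cC\big(\tfrac{k}{t}\opI-\cA\big)^{-k}\cB.
  \end{align}
  If $F$ is completely monotone, every term on the right lies in $\pi(\cK)$
  by~\eqref{eq:derivatives}, and hence so does the limit. The case $t=0$
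  follows by continuity.
\end{proof}

The second lemma links the kernel to the process.

\begin{lemma}\label{lem:jumps}
  Let $\cK$ be a closed cone and let $X$ be the causal MCARMA
  process~\eqref{eq:X}.
  \begin{enumerate}
  \item If $L$ is $\cK$-increasing and $g(t)\in\pi(\cK)$ for all $t\geq0$,
    then $X$ is $\cK$-valued.
  \item If $X_{0}\in\cK$ almost surely, then $g(t)x\in\cK$ for all $t\geq0$
    and $x\in\supp\nu_{L}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In part i) all Riemann sums for~\eqref{eq:X} lie in $\cK$, hence so does
  $X_{t}$.

  For part ii), suppose that $g(t)x\notin\cK$. By separation there is $u\in V$
  with $\ip{u}{\cdot}\geq0$ on $\cK$ and $\ip{u}{g(t)x}<-1$. By continuity,
  $\ip{u}{g(r)y}\leq-1$ for all $r\in(t,t+\varepsilon)$ and all $y$ in a small
  ball $B$ around $x\neq0$, where $\varepsilon>0$ and $0<\nu_{L}(B)<\infty$.
  Let $N$ count the jumps $\Delta L_{s}\in B$ with $-s\in(t,t+\varepsilon)$,
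  and let $Y$ be $\ip{u}{X_{0}}$ minus the contribution of these jumps. Then
  $0\leq\ip{u}{X_{0}}\leq Y-N$ almost surely. By the L\'evy--It\^o
  decomposition, however, $N$ is Poisson with positive mean and independent of
  $Y$. Thus $\PP(Y<N)\geq\PP(Y<j)\PP(N=j)>0$ for large $j$, a contradiction.
\end{proof}

We can now prove the main result. Parts i) and ii)
are~\cite[Theorem 3.6]{BK22}, with the quantifier over the driver made
explicit.

\begin{theorem}\label{thm:main}
  Let $\cK\subseteq V$ be a cone, let $\tau(\cA_{p})<0$ and let $X$ denote the
  causal MCARMA process~\eqref{eq:X}.
  \begin{enumerate}
  \item $X$ is $\cK$-valued for every admissible driver if and only if
    $H=\opQ\opP^{-1}$ is completely monotone.
  \item Assume that $\opQ$ is completely monotone and that
    \begin{align*}
      \opP(\lambda)=(\lambda\opI-\hat{\opA}_{1})\cdots
      (\lambda\opI-\hat{\opA}_{p}),
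    \end{align*}
    where each $\hat{\opA}_{i}\in\cL(V)$ is quasi-positive with
    $\tau(\hat{\opA}_{i})<0$. Then $X$ is $\cK$-valued for every admissible
    driver.
  \item Let $L$ be a fixed admissible driver and assume that $\cK$ is the
    closed cone generated by $\supp\nu_{L}$. Then the process $X$ driven by
    $L$ is $\cK$-valued if and only if $H$ is completely monotone.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\cK$ be closed; for other cones see Appendix~\ref{sec:app}. By
  Lemmas~\ref{lem:transfer} and~\ref{lem:euler}, $H$ is completely monotone if
  and only if
  \begin{align}\label{eq:kernel}
    g(t)x\in\cK\quad\text{for all }t\geq0\text{ and }x\in\cK.
  \end{align}
  Lemma~\ref{lem:jumps}~i) therefore gives the ``if'' parts of i) and iii).
  For the ``only if'' parts we obtain~\eqref{eq:kernel} from
  Lemma~\ref{lem:jumps}~ii): In i) we take as driver a Poisson process
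  multiplied by $x\in\cK\setminus\{0\}$. In iii) we pass from $\supp\nu_{L}$
  to $\cK$ by linearity and continuity.

  In part ii) we have
  \begin{align*}
    H(\lambda)=\opQ(\lambda)(\lambda\opI-\hat{\opA}_{p})^{-1}\cdots
    (\lambda\opI-\hat{\opA}_{1})^{-1}.
  \end{align*}
  Each resolvent is completely monotone by Lemma~\ref{lem:euler} with
  $\cB=\cC=\opI$. Products of completely monotone functions are completely
  monotone, since
  \begin{align*}
    (-1)^{k}(FG)^{(k)}=\sum_{j=0}^{k}\binom{k}{j}\big((-1)^{j}F^{(j)}\big)
    \big((-1)^{k-j}G^{(k-j)}\big).
  \end{align*}
  Hence part i) applies.
\end{proof}

\begin{remark}
  For $V=\R$ and $\cK=[0,\infty)$, part iii) covers every non-deterministic
  subordinator with finite log-moment. A deterministic driver
  $L_{t}=t\gamma$ gives $X_{t}=H(0)\gamma$ and thus sees only one value of the
  transfer function.
\end{remark}

\subsection{Non-stable output processes}\label{sec:non-stable}
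We now drop the assumption $\tau(\cA_{p})<0$ and consider the output process
started at time $s$ in a state $Z_{s}\in V^{p}$, that is
\begin{align}\label{eq:output}
  X_{t}=\cC_{q}\E^{(t-s)\cA_{p}}Z_{s}+\int_{s}^{t}g(t-r)\D L_{r},\quad
  t\geq s,
\end{align}
with $g$ as in~\eqref{eq:X}. The following sufficient condition
is~\cite[Theorem 3.14 i)]{BK22}. It is derived there from a dual
characterization of quasi-positivity, which can again be replaced by a limit
formula for the matrix exponential.

\begin{proposition}\label{prop:non-stable}
  Let $\cK$ be a closed cone, let $\opA_{1}$ be quasi-positive and let
  $\opA_{2},\ldots,\opA_{p}$ and $\opC_{0},\ldots,\opC_{q}$ lie in $\pi(\cK)$.
  Then the process~\eqref{eq:output} is $\cK$-valued for every
  $Z_{s}\in\cK^{p}$ and every $\cK$-increasing L\'evy process $L$.
\end{proposition}
\begin{proof}
  Write $\cA_{p}=\mathcal{D}+\mathcal{N}$ with
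  $\mathcal{D}\df\operatorname{diag}(0,\ldots,0,\opA_{1})$. All blocks of
  $\mathcal{N}$ lie in $\pi(\cK)$, so for $t\geq0$ both $\E^{t\mathcal{D}}$
  and $\E^{t\mathcal{N}}=\sum_{j}(t\mathcal{N})^{j}/j!$ preserve $\cK^{p}$. By
  Lie's product formula the same holds for
  $\E^{t\cA_{p}}=\lim_{k}(\E^{t\mathcal{D}/k}\E^{t\mathcal{N}/k})^{k}$. As
  $E_{p}(\cK)\subseteq\cK^{p}$ and $\cC_{q}(\cK^{p})\subseteq\cK$, the first
  term in~\eqref{eq:output} and all Riemann sums for the second lie in $\cK$.
\end{proof}

Part iii) of~\cite[Theorem 3.14]{BK22}, on stationary states with values in
$\cK^{p}$, amounts to the inclusion $\cC_{q}(\cK^{p})\subseteq\cK$ just used.
Part ii) asserts that the conditions on $\opA_{1},\ldots,\opA_{p}$ are also
necessary when $\tau(\cA_{p})\geq0$ and $\opC_{j}^{-1}(\cK)=\cK$ for
$j=0,\ldots,q$. This necessity fails, already in dimension one.

\begin{example}
  Let $V=\R$, $\cK=[0,\infty)$, $(p,q)=(3,0)$, $\opC_{0}=1$ and
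  $(\opA_{1},\opA_{2},\opA_{3})=(-2,-1,0)$. Then
  $\opP(\lambda)=\lambda(\lambda+1)^{2}$, so $\tau(\cA_{3})=0$. The function
  $y(t)\df\cC_{0}\E^{t\cA_{3}}z$ solves $y'''+2y''+y'=0$ with
  $(y,y',y'')(0)=z$, whence
  \begin{align*}
    y(t)=z_{1}+\int_{0}^{t}\big(z_{2}+(z_{2}+z_{3})r\big)\E^{-r}\D r\geq0
    \quad\text{for }z\in\cK^{3},\ t\geq0.
  \end{align*}
  The choice $z=(0,0,1)$ gives $g\geq0$. Thus~\eqref{eq:output} is
  non-negative for every $Z_{s}\in\cK^{3}$ and every subordinator, although
  $\opA_{2}\notin\pi(\cK)$.
\end{example}

\appendix
\section{Cones that are not closed}\label{sec:app}

Without closedness, complete monotonicity of $H$ does not imply
$g(t)\in\pi(\cK)$, which is the central step both above and in~\cite{BK22}.

\begin{example}\label{ex:not-closed}
  Let $\cK\df\{0\}\cup\{x\in\R^{3}\colon x_{1}>(x_{2}^{2}+x_{3}^{2})^{1/2}\}$
  and $g(t)x\df x_{1}\E^{-t}(1,\cos t,\sin t)$. This is the kernel of a causal
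  model of order $(3,2)$ with
  $\opP(\lambda)=(\lambda+1)((\lambda+1)^{2}+1)\opI$. No $g(t)$ lies in
  $\pi(\cK)$, but $H$ is completely monotone by~\eqref{eq:derivatives} and the
  strict triangle inequality.
\end{example}

We use two facts about the relative interior $\ri M$ of a closed cone $M$,
see~\cite[Corollary 11.6.2 and Theorem 6.3]{Roc70}. Let $M^{\sharp}$ be the
set of all $u\in V$ for which $\ip{u}{\cdot}$ is non-negative and not
identically zero on $M$.
\begin{itemize}
\item[(C1)] A point $y\in M$ lies in $\ri M$ if and only if $\ip{u}{y}>0$ for
  all $u\in M^{\sharp}$.
\item[(C2)] If the convex set $\cK\cap M$ is dense in $M$, then
  $\ri M\subseteq\cK$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main} i) and ii) for arbitrary cones]
  Let $f\colon[0,\infty)\to V$ be bounded and continuous, and let $M_{f}$ be
  the closed cone generated by its values. If $\cK\cap M_{f}$ is dense in
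  $M_{f}$, then (C1) and (C2) give
  \begin{align}\label{eq:average}
    \int_{0}^{\infty}t^{k}\E^{-\lambda t}f(t)\D t\in\ri M_{f}\subseteq\cK,
    \quad \lambda>0,\ k\geq0.
  \end{align}
  This applies to the $\cK$-valued functions $f(t)=\E^{t\hat{\opA}_{i}}x$,
  $x\in\cK$. By~\eqref{eq:derivatives} the resolvents in part ii) are thus
  completely monotone, and ii) follows from i) as before.

  \emph{Necessity in i).} Let $x\in\cK\setminus\{0\}$, $f(t)\df g(t)x$, and
  let $L$ be a Poisson process multiplied by $x$. Then
  $X_{0}\in\cK\cap M_{f}$ almost surely. By Lemma~\ref{lem:jumps}~ii) the
  closure of $\cK\cap M_{f}$ contains all values of $f$, so it equals $M_{f}$.
  Now~\eqref{eq:average} and~\eqref{eq:derivatives} give
  $(-1)^{k}H^{(k)}(\lambda)x\in\cK$.

  \emph{Sufficiency in i).} Let $H$ be completely monotone and $L$ admissible.
  Let $S$ be the set of points of $\cK$ that lie in the support of the law of
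  some $L_{r}$, $r>0$, and let $M$ be the closed cone generated by
  $\{g(t)x\colon t\geq0,\ x\in S\}$. Each increment of $L$ lies in $S$ almost
  surely, so each integral of $g(-s)\D L_{s}$ over a subinterval of
  $(-\infty,0]$ lies in $M$ almost surely. For $x\in S$, $\lambda>0$ and
  $k\geq1$ we have $\cC_{q}(\lambda\opI-\cA_{p})^{-k}E_{p}x\in\cK\cap M$
  by~\eqref{eq:derivatives}. Hence $\cK\cap M$ is dense in $M$
  by~\eqref{eq:euler}. By (C2) and stationarity it remains to show that
  $X_{0}\in\ri M$ almost surely.

  For $j\in\N$ put $Y_{j}\df\int_{-j}^{0}g(-s)\D L_{s}$ and
  $T_{j}\df X_{0}-Y_{j}$. We claim that
  \begin{align}\label{eq:tail}
    \PP\big(\ip{u}{T_{j}}>0\big)=1\quad\text{for every }u\in M^{\sharp}.
  \end{align}
  The function $h(t)\df g(t)^{*}u$ is real analytic. Let $G$ be the span of
  its values. The process $r\mapsto\int_{-r}^{-j}\ip{h(-s)}{\D L_{s}}$,
  $r\geq j$, is non-decreasing, starts in $0$ and tends to $\ip{u}{T_{j}}$. We
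  distinguish two cases.

  If $\nu_{L}(V\setminus G^{\perp})>0$, then by analyticity the set
  $\{(t,x)\colon t>j,\ \ip{h(t)}{x}\neq0\}$ has infinite
  $\D t\otimes\nu_{L}$-measure. So this process almost surely has a jump,
  and~\eqref{eq:tail} follows.

  Otherwise each $\ip{h(t)}{L}$ is a continuous non-decreasing L\'evy process,
  hence deterministic. The orthogonal projection of $L_{s}$ onto $G$ is then
  $sb$ for some $b\in G$ with $\ip{h(t)}{b}\geq0$ for all $t\geq0$. If $b$
  were zero, we would have $S\subseteq G^{\perp}$ and $\ip{u}{\cdot}$ would
  vanish on $M$. Thus $\ip{h(\cdot)}{b}$ is not identically zero, and
  $\ip{u}{T_{j}}=\int_{j}^{\infty}\ip{h(t)}{b}\D t>0$ by analyticity. This
  proves~\eqref{eq:tail}.

  Finally, let $W_{j}$ be the span of $Y_{1},\ldots,Y_{j}$. If
  $Y_{j}\notin\ri M$, then by (C1) some $u\in M^{\sharp}$ is orthogonal to
  $Y_{j}$. It is then orthogonal to $W_{j}$, because $Y_{i}$ and $Y_{j}-Y_{i}$
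  lie in $M$ for $i\leq j$. Since $T_{j}$ is independent of
  $(Y_{1},\ldots,Y_{j})$, Fubini's theorem and~\eqref{eq:tail} yield
  \begin{align*}
    \PP\big(Y_{j}\notin\ri M,\ T_{j}\in W_{j}\big)=0\quad\text{for all }
    j\in\N.
  \end{align*}
  On the other hand, the increasing subspaces $W_{j}$ are eventually constant
  and $Y_{j}\to X_{0}$ almost surely along a subsequence, so $T_{j}\in W_{j}$
  for all large $j$. Almost surely, therefore, $Y_{j}\in\ri M$ for some $j$,
  and $X_{0}=Y_{j}+T_{j}\in\ri M$ by (C1).
\end{proof}

\end{document}
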